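# Exact asymptotics for estimating the L₁- and L₂-norms of a regression function under a chosen design

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* non-smooth functionals, sequential design, exact minimax constant, square-root boundary.

**Abstract.** A function $f$ from a known Hölder ball of smoothness $\beta>0$ on $[0,1]^d$ is observed $n$ times in standard Gaussian noise. Lepski, Nemirovski and Spokoiny showed that in white noise, which idealises a uniform design, $\|f\|_1$ can be estimated only logarithmically faster than $f$. We find, with exact constants, how far this can be improved by choosing the design. Put $\Lambda=\frac{d}{2\beta+d}\log n$. The minimax mean squared error for $\|f\|_1$ is asymptotic to $\Lambda/(\sqrt{2\pi e}\,n)$ over sequential designs, and to $2\Lambda\log\log n/n$ over randomised non-adaptive designs. For $\|f\|_2$ and sequential designs it is asymptotic to $2\mathcal P\Lambda/(\sqrt{2\pi e}\,n)$, where $\mathcal P$ is the minimax risk for the square root of a Poisson mean.

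## 1. Introduction

The $L_1$-norm is the basic example of a functional that is almost as hard to estimate as the signal itself. For a $\beta$-smooth function on $[0,1]$ in white noise, Lepski, Nemirovski and Spokoiny (1999) proved that its minimax error is $n^{-\beta/(2\beta+1)}$ up to logarithms. For the $L_2$-norm they obtained the faster rate $n^{-2\beta/(4\beta+1)}$. Han, Jiao and Mukherjee (2020) determined the logarithm over Besov balls with finite integrability index. Cai and Low (2011) found the exact constant for the $\ell_1$-norm of a bounded normal mean.

These lower bounds rely on the observations being spread evenly. For estimating a Hölder function in $L_2$ this costs nothing in rate, see Castro, Willett and Nowak (2005). For a norm it costs a great deal, because one may instead observe a few random points many times. This turns $\|f\|_1$ into a nested expectation, to which the multilevel Monte Carlo method of Giles (2008) applies, see Bujok, Hambly and Reisinger (2015). Theorem 2 of Giles and Goda (2019) gives mean squared error $O(n^{-1}\log^2n)$ without any smoothness.

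Sequential sampling for nested expectations was developed by Broadie, Du and Moallemi (2011) and Giles and Haji-Ali (2019). Wang et al. (2022) proved lower bounds for quantiles and related functionals in the same sampling model. The recent preprint [17] studies how the order of the adaptive complexity depends on the outer function. We claim no novelty for orders of magnitude in the problem without smoothness.

Our subject is the exact asymptotics, which to our knowledge have not been found before for any of the three problems treated here. Under squared loss and standard Gaussian noise, the best sequential design estimates both norms with risk of order $n^{-1}\log n$. Thus the polynomial gap between $r=1$ and $r=2$ shrinks to a constant factor. Smoothness and dimension enter only through $d/(2\beta+d)$, and the radius of the ball does not enter at all. For the $L_1$-norm, giving up feedback multiplies the risk by $(2\sqrt{2\pi e}+o(1))\log\log n$.

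The number $\sqrt{2\pi e}$ comes from a stopping problem. In essence, the optimal design keeps observing a point while the sum of its $t$ observations exceeds $\sqrt t$ in absolute value. To show that no design does better, we construct a potential that dominates the information collected so far and grows by a bounded amount per observation. This takes the place of moment matching.

Section 2 states the results, Section 3 describes the designs and estimators, and Section 4 contains the proofs.

## 2. Problem and main results

We observe
$$y_i=f(x_i)+\xi_i,\qquad i=1,\dots,n,$$
where $x_i\in[0,1]^d$ and the $\xi_i$ are independent $N(0,1)$. A design is *sequential* if $x_i$ is a measurable function of the earlier observations and an independent random seed. It is *non-adaptive* if $x_i$ depends on the seed only. Points may be repeated.

For $\beta>0$, the ball $\Sigma(\beta,L)$ consists of the functions whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. The ball $\Sigma(0,L)$ consists of all Borel functions bounded by $L$. The parameters $\beta$, $L>0$ and $d$ are fixed and known. Put
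$$\mathcal R_r(n)=\inf\ \sup_{f\in\Sigma(\beta,L)}E(\hat F-\|f\|_r)^2,$$
the infimum being over all sequential designs and estimators. Define $\mathcal R^\circ_r(n)$ in the same way with non-adaptive designs. Let $\varphi$ be the standard normal density, so that $\varphi(1)=(2\pi e)^{-1/2}$, and let
$$\Lambda=\frac{d}{2\beta+d}\log n .$$

**Theorem 2.1.** For every $\beta\ge0$, as $n\to\infty$,
$$\mathcal R_1(n)\sim\frac1{\sqrt{2\pi e}}\,\frac\Lambda n .$$

The next result gives the price of fixing the design in advance.

**Theorem 2.2.** For every $\beta\ge0$, as $n\to\infty$,
$$\mathcal R_1^\circ(n)\sim\frac{2\Lambda\log\log n}{n}.$$

For the $L_2$-norm the governing experiment is Poisson. Define
$$\mathcal P=\inf_\zeta\ \sup_{\lambda>0}E\big(\zeta(K)-\sqrt\lambda\big)^2,\qquad K\sim\mathrm{Poisson}(\lambda).$$
The van Trees inequality and the choice $\zeta(k)=\sqrt k$ give $1/4\le\mathcal P\le1$. We do not evaluate $\mathcal P$ in closed form.

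**Theorem 2.3.** For every $\beta>0$, as $n\to\infty$,
$$\mathcal R_2(n)\sim\frac{2\mathcal P}{\sqrt{2\pi e}}\,\frac\Lambda n .$$

## 3. Estimation procedures

We remove the part of $f$ that a uniform design can see, and split the rest by order of magnitude. Each magnitude is handled by one term of a multilevel sum.

Fix $\eta\in(0,1/2)$ and put $T=\lceil(\log n)^{1/4}\rceil$. Constants $C,c>0$ may depend on $\beta,L,d,\eta$. The procedures use at most $(1+2\eta)n$ observations for large $n$, which suffices because $\eta$ is arbitrary. Final estimates are projected onto $[0,L]$, so events of probability $O(n^{-2})$ may be ignored.

### 3.1. Common steps

Let $b=C(T\log n/n)^{\beta/(2\beta+d)}$ with $C$ large. From $n/T$ non-adaptive observations we obtain $\hat f$ such that $\|\hat f-f\|_\infty\le b/2$ with probability at least $1-n^{-2}$. Piecewise polynomial interpolation of averaged observations, on cubes of side $cb^{1/\beta}$, achieves this. For $\beta=0$ take $\hat f=0$.

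We condition on $\hat f$ and assume this bound. Put $\tilde f=\operatorname{sign}(\hat f)(|\hat f|-b/2)_+$ and $f_0=f-\tilde f$. Then $\tilde f$ lies between $0$ and $f$, $|f_0|\le b$, and
$$\|f\|_1=\|\tilde f\|_1+\|f_0\|_1,\qquad \|f\|_2^2=\|\tilde f\|_2^2+2\int\tilde ff_0+\|f_0\|_2^2 .$$
From now on $\tilde f$ is subtracted from all observations. A *point* means an independent uniform $x\in[0,1]^d$. Its value $\theta=f_0(x)$ has a law $\mu$ on $[-b,b]$.

Take scales $a_j=a_0R^{-j}$ with $a_0\asymp b$ and $R>1$. Let $J$ be the last index with $a_J^2\ge T^3/n$. Then
$$J\log R^2\sim\Lambda,\qquad a_J^2=o(\Lambda/n).\tag{3.1}$$
Given integers $t_0\le t_1\le\cdots$, let $\bar y_j$ be the mean of the first $t_j$ observations at a point, and write $T_j=t_ja_j^2$. Put
$$\chi(y)=\min\{1,(|y|-1)_+/\eta\},\qquad\Delta(y)=\chi(y)-\chi(y/R).$$
The function $\Delta\ge0$ vanishes outside $1<|y|<(1+\eta)R$, and $\sum_j\Delta(\theta/a_j)\le1$. Define
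$$\psi_j(y)=\begin{cases}|y|\,\chi(y/a_j),&r=1,\\ (y^2-1/t_j)\,\chi(y/a_j),&r=2,\end{cases}\qquad k_j(\bar y_j)=\psi_j(\bar y_j)-E[\psi_{j-1}(\bar y_{j-1})\mid\bar y_j].$$
By sufficiency, $k_j$ does not depend on $\theta$. Let $Z_0$ be the average of $\psi_0(\bar y_0)$ over $\lceil n/(Tt_0)\rceil$ fresh points. For $j\ge1$ we construct unbiased estimates $Z_j$ of $Ek_j(\bar y_j)$, whose expectations telescope.

### 3.2. The search rule

Let $R\ge2$ be an integer, $t_*=\lceil\log^2R\rceil$ and $s=(Rt_*)^{-2}$. Let $D$ be a multiple of $1/s$. The rule watches $X_t=ut+W_t$, where $W$ is a Wiener process, up to an integer horizon $S$. It *abandons* the process as soon as one of the following occurs:

1. $|X_s|>1$;
2. $|X_t|\le\sqrt t$ at a multiple $t\in[s,t_*]$ of $1/D$;
3. $|X_t|\le t/4$ at an integer $t\in[t_*,S]$.

With probability $S^{-2}$, decided by an independent coin, these conditions are ignored. A process that is not abandoned is *completed*. Let $\tau\le S$ be the time used, and put
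$$\varrho(y)=P(\text{completed}\mid X_S=Sy)\ge S^{-2}.$$
This function does not depend on $u$. Lemma 4.2 below fixes $R$, $D$ and constants $\tau_0,\varepsilon_0,\sigma$.

In the sequential procedures, $m_j=a_j^{-2}=m_0R^{2j}$ with $m_0=D\max\{1,\lfloor1/(4Db^2)\rfloor\}$. At a given point, $a_j$ times the sum of the first $tm_j$ observations is such a process $X_t$, with $u=\theta/a_j$. At level $j$ we apply the rule with horizon $T_j$ to $M_j$ fresh points. Following Horvitz and Thompson (1952), we form the unbiased estimate
$$Z_j=\frac1{M_j}\sum_{\text{completed}}\frac{k_j(\bar y_j)}{\varrho(\bar y_j/a_j)}.\tag{3.2}$$
The levels are run in the order $j=1,2,\dots$ and are interrupted once they have used $(1+\eta)n$ observations. Unfinished levels are omitted from all sums. We write
$$q=2(1+\eta)\varphi(1)\,\frac{J\log R^2}{n}\sim2(1+\eta)\varphi(1)\frac\Lambda n .$$

### 3.3. Estimation of $\|f\|_1$

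For both designs the estimator is $\|\tilde f\|_1+Z_0+\dots+Z_J$.

*Sequential design.* Take $T_j=T$. For each $1\le j\le J$, first observe $TR^{J-j}$ extra points $t_j$ times each. This costs at most $2n/T$ in total. Let $\hat p_j$ be the fraction of them with $|\bar y_j|\le a_j/4$, and use (3.2) with
$$M_j=\Big\lceil\frac{n}{J\tau_0m_j(\hat p_j+2\eta)}\Big\rceil .$$

*Non-adaptive design.* Take $R=1+\eta$, $a_0=b$ and
$$S=2(1-\eta)^{-3}\log\log n,\qquad t_j=\lceil Sa_j^{-2}\rceil,\qquad M_j=\lceil n/(\Lambda t_j)\rceil .$$
Draw one sequence of points. For each $1\le j\le J$, bring the number of observations at each of the first $M_j$ points up to $t_j$. Let $Z_j$ be the average of $k_j(\bar y_j)$ over these points. The cost is at most $(n/\Lambda)(1+\log(t_J/t_1))+t_J=n+o(n)$.

### 3.4. Estimation of $\|f\|_2$

We first choose the last level. For each $j\ge1$ with $m_j\le n/\log^8n$, observe $\lceil\log^5n\rceil$ points $\lceil\log^2n\rceil m_j$ times each, at total cost $o(n)$. Let $j_*$ be the first level at which a fraction greater than $\log^{-3}n$ of the means exceed $\varepsilon_0a_j/2$ in absolute value. If there is none, let $j_*$ be the first level not examined. Put
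$$J'=\min\{J,\ j_*+\lceil8\log\log n\rceil\},\qquad T_j=T(J'-j+1),\qquad M_j=\lceil n/(J\tau_0m_j)\rceil ,$$
and use (3.2) for $1\le j\le J'$.

Let $Z_\infty$ be the average of $\bar y_{J'}^2-1/t_{J'}-\psi_{J'}(\bar y_{J'})$ over $\lceil n/(Tt_{J'})\rceil$ fresh points. Let $\hat I$ be the average of $\tilde f(x)y$ over $\lceil n/T\rceil$ fresh points, each observed once. Without interruption,
$$\hat\Phi=\|\tilde f\|_2^2+2\hat I+Z_0+\dots+Z_{J'}+Z_\infty$$
is unbiased for $\|f\|_2^2$.

Give each completed point of level $j$ the weight
$$v=\frac{\bar y_j^2\,\Delta(\bar y_j/a_j)}{M_j\,\varrho(\bar y_j/a_j)} .$$
Lemma 4.2 implies $v\le q$. For each such point toss a coin with success probability $v/q$, and let $K$ count the successes. The estimator is
$$\hat F=\big(q\,\zeta(K)^2+Z'\big)_+^{1/2},\qquad Z'=\hat\Phi-\sum v,$$
where $\zeta$ is a nearly minimax Poisson estimator specified in Section 4.3.

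## 4. Proofs

### 4.1. Proof of the upper bound in Theorem 2.1

We need three lemmas. The first uses the classical link between square-root boundaries and the Ornstein–Uhlenbeck process, see Breiman (1967) and Shepp (1967).

**Lemma 4.1.** There is $\alpha>0$ such that
$$P(|W_v|>\sqrt v\text{ for }1\le v\le t)\sim2\alpha\varphi(1)/t\qquad(t\to\infty),$$
$$P(uv+W_v>\sqrt v\text{ for all }v\ge1)\ge(\alpha-o(1))u^2\qquad(u\downarrow0).$$

*Proof.* In the time $\log t$, the process $W_t/\sqrt t$ is stationary with generator $\frac12(\partial_z^2-z\partial_z)$. Killed at $z=1$, it has a compact self-adjoint semigroup on $L_2((1,\infty),\varphi)$. The function $z^2-1$ is a positive Dirichlet eigenfunction of the generator with eigenvalue $-1$, so it is the simple ground state.

Let $p_t\varphi$ be the density of $W_t/\sqrt t$ on the event that $W_v>\sqrt v$ throughout $[1,t]$. By the spectral theorem, $tp_t\to\alpha(z^2-1)$ in this $L_2$ space for some $\alpha>0$. Since $\int_1^\infty(z^2-1)\varphi(z)\,dz=\varphi(1)$, the first claim follows.

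Now fix $B>2$ and put $t=B^2/u^2$. By a change of measure, the process with drift $u$ survives to time $t$ and ends above $B\sqrt t/2$ with probability
$$\int_{B/2}^\infty e^{Bz-B^2/2}p_t(z)\varphi(z)\,dz\sim\frac{\alpha u^2}{B^2}\int_{B/2}^\infty(z^2-1)\varphi(z-B)\,dz .$$
It then survives for ever with probability at least $P(B/2+Bv+W_v>1+v/2\text{ for all }v\ge0)$. Let $B\to\infty$. ∎

**Lemma 4.2.** One can choose $R$, $D$, $\tau_0>0$ and $0<\varepsilon_0\le1/8$ with the following properties. The number $\sigma=\tau_0/\big(2(1+\eta)\varphi(1)\log R^2\big)$ satisfies $4R^2\sigma\le\eta$, and for all large $S$,
$$\varrho(y)\ge\sigma y^2\quad(\tfrac12\le|y|\le5R),\qquad E_u\tau\le\tau_0\quad(|u|\le\varepsilon_0),\qquad E_u\tau\le\eta\tau_0\quad(|u|\ge S).$$

Note that $J\tau_0/n=q\sigma$.

*Proof.* Here $o(\cdot)$ refers to $R\to\infty$, and $S$ is taken large afterwards.

Suppose that $u=0$ and that condition 2 is checked continuously. By Lemma 4.1 and scaling, the expected time spent before $t_*$ is at most
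$$(2\alpha\varphi(1)+o(1))\,s\log(t_*/s)=(2\alpha\varphi(1)+o(1))\,s\log R^2 .$$
A path that meets the boundary crosses it immediately, so the stopping time on the grid converges almost surely as $D\to\infty$. The expected time is also continuous in $u$. Taking $D$ large and then $\varepsilon_0$ small therefore adds at most $s$ for $|u|\le\varepsilon_0$.

The expected time after $t_*$ is at most $2\sum_{t\ge t_*}e^{-t/128}=o(s)$, and the coin adds at most $1/S$. So we may take $\tau_0=(2\alpha\varphi(1)+o(1))s\log R^2$. Then $\sigma\sim\alpha s/(1+\eta)$ and $R^2\sigma\to0$. If $|u|\ge S$, condition 1 gives
$$E_u\tau\le s+S\,P_u(|X_s|\le1)+1/S\le2s\le\eta\tau_0 .$$

Finally, let $1/2\le y\le5R$. Given $X_S=Sy$, the path has the law of $(y-W_S/S)t+W_t$. For large $S$ we have $|W_S/S|\le y/t_*$ except with probability $s^2$, and then the path lies above $y(1-1/t_*)t+W_t$. Since $y\sqrt s\le5/t_*\to0$, Lemma 4.1 shows that the latter process stays above $\sqrt t$ on $[s,\infty)$ with probability at least $(\alpha-o(1))sy^2$. Conditions 1 and 3 remove at most $P(|W_s|>1/2)+\sum_{t\ge t_*}e^{-t/128}=o(s)$. Hence $\varrho(y)\ge\sigma y^2$ for large $R$. Negative $y$ are symmetric. ∎

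Write $u=\theta/a_j$, $Y=\bar y_j/a_j\sim N(u,1/T_j)$ and $\bar k(y)=a_j^{-r}k_j(a_jy)$.

**Lemma 4.3.** Let $r\in\{1,2\}$ and $\min(T_{j-1},T_j)\ge S\ge1$. Then $\sup_y\big|\bar k(y)-|y|^r\Delta(y)\big|\le CS^{-1/2}$, and
$$E_u\bar k(Y)^2\le Ce^{-S(1-|u|)^2/2}\quad(|u|\le1),\qquad E_u\bar k(Y)^2\le Ce^{-S}\quad(|u|\ge4R).$$

*Proof.* Given $Y$, the variable $\bar y_{j-1}/a_j$ is normal with mean $Y$ and variance at most $R^2/S$. The function $k_j$ is unchanged if $y$, or $y^2-1/t_i$, is subtracted from $\psi_i$ for both $i=j-1$ and $i=j$. The first claim follows because, after rescaling, $\psi_i$ is Lipschitz for $r=1$ and $\psi_i-(y^2-1/t_i)$ is Lipschitz for $r=2$.

For $|u|\le1$, apply Jensen's inequality and the Gaussian tail bound, noting that $\psi_i$ vanishes on $[-a_i,a_i]$. For $u\ge4R$, do the same after the subtraction, which makes $\psi_i$ vanish on $[2a_i,\infty)$. The case $u\le-4R$ is symmetric. ∎

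In both sequential procedures $T_{j-1}\ge T_j\ge T$. Lemmas 4.2 and 4.3, the bound $\varrho\ge T_j^{-2}$ and Gaussian tails show that each of
$$E_u\frac{(\bar k(Y)-|Y|^r\Delta(Y))^2}{\varrho(Y)},\qquad|E_u\Delta(Y)-\Delta(u)|,\qquad|E_uY^2\Delta(Y)-u^2\Delta(u)|$$
is at most
$$\epsilon_j(u)=CT^{-1/2}\,\mathbf 1\{3/4\le|u|\le4R\}+Ce^{-cT_j}.\tag{4.1}$$

We turn to the theorem, at first without interruption. The sum $\sum Z_j$ has mean $E\psi_J(\bar y_J)$, even given the $\hat p_j$. Its bias is thus at most $3a_J$, which is negligible by (3.1). Also $\operatorname{Var}Z_0\le CT^2/n=o(q)$.

By Lemma 4.2 and (4.1), $\sigma E_u[\bar k(Y)^2/\varrho(Y)]\le(1+\eta)\Delta(u)+C\epsilon_j(u)$. Therefore
$$\operatorname{Var}(Z_j\mid\hat p_j)\le q(\hat p_j+2\eta)\int\big[(1+\eta)\Delta(\theta/a_j)+C\epsilon_j(\theta/a_j)\big]\mu(d\theta).$$
Here $\sum_{j\le J}\epsilon_j(\theta/a_j)\to0$ uniformly in $\theta$, and $E\hat p_j\le\mu\{|\theta|<a_j\}+o(1)$. Since $\Delta(\theta/a_j)>0$ forces $a_j<|\theta|$,
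$$\operatorname{Var}\sum_{j=1}^JZ_j\le(1+\eta)q\Big(\iint\mathbf 1\{|\theta'|<|\theta|\}\,\mu(d\theta')\mu(d\theta)+2\eta+o(1)\Big).$$
The double integral is at most $1/2$, which gives the required constant as $\eta\to0$.

It remains to control the interruption. By Hoeffding's inequality, outside an event of probability $Ce^{-cTR^{J-j}}$ we have $\hat p_i\ge\mu\{|\theta|\le a_i/8\}-\eta$ for all $i\le j$. In that case Lemma 4.2 bounds the conditional expected cost of levels $1,\dots,j$ by
$$\sum_{i\le J}\Big[\frac nJ\big(1+CT\mu\{\varepsilon_0a_i<|\theta|<Ta_i\}\big)+t_i\Big]\le n\Big(1+\frac{CT\log T}J+\frac C{T^2}\Big)=n+o(n).$$
The cost is a sum of conditionally independent terms, each at most $t_j\le nT^{-2}R^{-2(J-j)}$. By Chernoff's bound, level $j$ is therefore unfinished with probability at most $Ce^{-cTR^{J-j}}$. Since $|Z_j|\le CT^2a_j$, omitting the unfinished levels changes the estimator in $L_2$ by at most
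$$CT^2a_J\sum_{i\ge0}R^ie^{-cTR^i}=o(a_J).\qquad∎$$

### 4.2. Proof of the upper bound in Theorem 2.2

The bias and $\operatorname{Var}Z_0$ are negligible as before. Put $n_j(\theta)=(E_{\theta/a_j}\bar k(Y)^2)^{1/2}$. Levels $i\le j$ share $M_j$ points, and $a_ia_j/M_i\le(1+o(1))R^{i-j}\Lambda S/n$. The Cauchy–Schwarz inequality gives
$$\operatorname{Var}\sum_{j=1}^JZ_j\le(1+o(1))\frac{\Lambda S}n\int\sum_{i,j}R^{-|i-j|}n_i(\theta)n_j(\theta)\,\mu(d\theta).$$

For each $\theta$, only $O(1)$ levels satisfy $\eta\le|\theta|/a_j\le4R$. On these, Lemma 4.3 gives $n_j\le(1+\eta)^2\Delta(\theta/a_j)+o(1)$. On all others it gives $n_j^2\le C(\log n)^{-1/(1-\eta)}=o(1/J)$.

So $(n_j)$ is dominated by a vector of $\ell_1$-norm at most $(1+\eta)^2$ plus a vector of $\ell_2$-norm $o(1)$. The matrix $(R^{-|i-j|})$ has entries in $[0,1]$ and bounded operator norm. Hence the double sum is at most $(1+\eta)^4+o(1)$. Let $\eta\to0$. ∎

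### 4.3. Proof of the upper bound in Theorem 2.3

*Choice of $\zeta$.* Let $K$ have mean $\lambda$ and be Poisson or a sum of independent Bernoulli variables. Then
$$E(\sqrt K-\sqrt\lambda)^4\le\min\{E(K-\lambda)^2,\ \lambda^{-2}E(K-\lambda)^4\}\le4.\tag{4.2}$$
Projecting an estimator onto $[(\sqrt k-B)_+,\sqrt k+B]$ therefore increases its risk by at most $16/B^2$. So we can fix, before choosing $\eta$, a function $\zeta\ge0$ with $\zeta(k)-\sqrt k$ bounded and with maximal Poisson risk $\mathcal P'$ arbitrarily close to $\mathcal P$.

*The last level.* Put $\Phi=\|f\|_2^2\ge\int\theta^2d\mu$. By Gaussian and Chernoff bounds, the following hold with probability $1-O(n^{-2})$:

- $\mu\{|\theta|>\varepsilon_0a_j\}\le2\log^{-3}n$ for $1\le j<j_*$;
- if level $j_*$ was examined, then $\mu\{|\theta|>\varepsilon_0a_{j_*}/4\}\ge\frac12\log^{-3}n$.

If level $j_*$ was not examined, then $J'=J$. Conditioning on this stage, we may thus assume
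$$a_{J'}^2\le C(\Phi+q),\qquad\sum_{j=1}^{J'}T_j\,\mu\{|\theta|>\varepsilon_0a_j\}\le CT(\log\log n)^2=o(J).\tag{4.3}$$

*Moments without interruption.* By (4.1) and (4.3),
$$\sum_{j=1}^{J'}a_j^2\int\epsilon_j(\theta/a_j)\,d\mu=o(\Phi+q).$$
Since $a_j^2/M_j\le q\sigma$, levels $1,\dots,J'$ contribute $o(q(\Phi+q))$ to $\operatorname{Var}Z'$. Next, $\operatorname{Var}\hat I\le CT\Phi/n$ and $\operatorname{Var}Z_\infty\le CT^2a_{J'}^2/n$. As $\beta>0$, we have $b\le a_0/2$ for large $n$, so $\operatorname{Var}Z_0\le CTT_0a_0^2e^{-cT_0}/n=o(a_{J'}^2/n)$.

Put $x_0=(qEK)^{1/2}$ and $z=EZ'=\Phi-x_0^2$. We have $x_0^2=\sum_ja_j^2E[Y^2\Delta(Y)]$, so (4.1) and the preceding bounds give
$$x_0^2\le\Phi+o(\Phi+q),\qquad E(Z'-z)^2=o(q(\Phi+q)).\tag{4.4}$$

Each point, completed or not, contributes to $K$ an independent Bernoulli variable with mean at most $4R^2\sigma\le\eta$. By Barbour and Hall (1984), the total variation distance from such a sum to the Poisson law with the same mean is at most the largest success probability. Put $x=\sqrt q\,\zeta(K)$. With (4.2) we obtain
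$$E(x-x_0)^2\le q\big(\mathcal P'+C_\zeta\sqrt\eta+o(1)\big),\qquad E(x-x_0)^4\le Cq^2,\tag{4.5}$$
where $C_\zeta$ depends on $\zeta$ only.

*Interruption.* By Lemma 4.2 and (4.3), the expected cost of the levels is at most $n+o(n)$. Put $B=na_{J'}^2/T\ge T^2$ and $i=J'-j$. Then $t_j\le n/(BR^i)$, so level $j$ is unfinished with probability at most $e^{-cBR^i}$. Its contributions to $qK$ and $Z'$ are bounded by $C(q+a_j^2T_j^2)\le CqB(i+1)^2R^{2i}$.

Thus interruption changes $qK$ and $Z'$ by $o(q)$ in $L_2$. Since $\zeta(k)-\sqrt k$ is bounded, it changes $x$ by $o(\sqrt q)$ in $L_4$. Hence (4.4) and (4.5) remain true with the same $x_0$ and $z$.

*Conclusion.* Passing to subsequences, we need only consider two cases.

If $\Phi=O(q)$, then $z\ge-o(q)$ and $E|Z'-z_+|=o(q)$. So $\hat F$ and $\sqrt\Phi$ are within $o(\sqrt q)$, in $L_2$, of $(x^2+z_+)^{1/2}$ and $(x_0^2+z_+)^{1/2}$. These two differ by at most $|x-x_0|$.

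If $\Phi/q\to\infty$, then $\hat F/\sqrt\Phi\to1$ in probability and
$$|\hat F-\sqrt\Phi|\le\frac{2x_0}{\hat F+\sqrt\Phi}\,|x-x_0|+\frac{(x-x_0)^2+|Z'-z|}{\sqrt\Phi}.$$
The last term is $o(\sqrt q)$ in $L_2$. The first fraction is bounded and at most $1+o_P(1)$.

In both cases (4.5) bounds the risk by $q(\mathcal P'+C_\zeta\sqrt\eta+o(1))$. Let $\eta\to0$ and then $\mathcal P'\to\mathcal P$. ∎

### 4.4. Proof of the lower bound in Theorem 2.1

We start with a reduction used for all three lower bounds. We may assume $\beta>0$, since $\Sigma(0,L)$ contains every $\Sigma(\beta,L)$.

Let $g$ be smooth and compactly supported in $(0,1)^d$, with $0\le g\le1$ and $\int g\ge1-\eta$. Split the cube into $N=k^d$ cells, where $k=\lceil n^{1/(2\beta+d)}\rceil$. On cell $i$ let $f$ be $\theta_i$ times a rescaled copy of $g$. Put
$$b=ck^{-\beta},\qquad a=n^{-1/2}\log^2n,\qquad\ell=\log(b/a)\sim\Lambda/2,$$
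with $c$ so small that $f\in\Sigma(\beta,L)$ whenever all $|\theta_i|\le b$.

Draw the $\theta_i$ independently from a symmetric law $\mu_\lambda$ on $[-b,b]$, and put $F_r(\lambda)=(\int|\theta|^rd\mu_\lambda)^{1/r}$. For $r=1,2$,
$$E\big(\|f\|_r/\|g\|_r-F_r(\lambda)\big)^2\le b^2/N=O(1/n).$$
An observation in cell $i$ can be simulated from $\theta_i+\xi$ by shrinking it and adding noise. It therefore suffices to bound the Bayes risk for $F_r(\lambda)$ when each step selects a cell $i$ and returns $\theta_i+\xi$.

For a cell with $t$ observations summing to $x$, write
$$z=x/\sqrt t,\qquad e_\theta(t,x)=\cosh(\theta x)e^{-\theta^2t/2},\qquad U_\lambda(t,x)=\int e_\theta\,d\mu_\lambda .$$
Under any design, the likelihood relative to pure noise is the product of the $U_\lambda$ over the cells. Let $\mathcal L=\partial_t+\frac12\partial_x^2$, so that $\mathcal Le_\theta=0$. For $u_0\ge1$ put
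$$w(z)=\int_{u_0}^\infty\cosh(uz)e^{-u^2/2}u^{-3}du,\qquad\text{so that}\qquad t\,w(z)=\int_{u_0/\sqrt t}^\infty e_\theta\,\theta^{-3}d\theta .$$
By Laplace's method,
$$w(z)\sim\frac1{2|z|^3\varphi(z)}\qquad(|z|\to\infty).\tag{4.6}$$

**Lemma 4.4.** For each $\kappa>1/(4\varphi(1))$ there are $u_0\ge1$ and an even $C^2$ function $h$ such that
$$0\le\mathcal L\big(t\,h(z)\big)\le\kappa,\qquad w(z)+c\cosh^2(u_0z)\le h(z)\le\frac C{(1+|z|^3)\varphi(z)} .$$

From here on, constants may also depend on $\kappa$.

*Proof.* We have $\mathcal L(th)=h-\frac12zh'+\frac12h''$. Let $\omega:[1,\infty)\to[0,1]$ be continuous and vanish near $1$. For $z\ge1$ put
$$A(z)=2\int_1^z\omega(v)(v^2-1)\varphi(v)\,dv,\qquad h_0(z)=(z^2-1)\int_1^z\frac{A(v)\,dv}{(v^2-1)^2\varphi(v)} .$$
Extend $h_0$ evenly, by zero on $[-1,1]$. Differentiation gives $h_0-\frac12zh_0'+\frac12h_0''=\omega$ for $z\ge1$. Also $h_0(z)\sim A(\infty)/(z^3\varphi(z))$ as $z\to\infty$.

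Fix $\kappa_1$ with $1/(4\varphi(1))<\kappa_1<\kappa$. Since $A(\infty)$ can be made arbitrarily close to $2\varphi(1)$, we may choose $\omega$ with $\kappa_1A(\infty)>1/2$. Put $h=\kappa_1h_0+\kappa-\kappa_1$.

By (4.6) there are $c,z_0>0$ such that $h\ge(1+c)w$ on $|z|\ge z_0$ when $u_0=1$, and hence for every $u_0\ge1$. For large $u_0$ the same holds on $|z|\le z_0$, because $h\ge\kappa-\kappa_1$. Thus $h-w\ge ch/(1+c)$, and $h$ dominates a multiple of $\cosh^2(u_0z)$. ∎

Now let $\mu_0$ be the symmetric law with an atom $\eta$ at zero, and with its remaining mass on $a\le|\theta|\le b$, for which $Q(\theta)=\mu_0[-\theta,\theta]$ satisfies
$$Q(\theta)^2=\eta^2+(1-\eta^2)\,\ell^{-1}\log(\theta/a),\qquad a\le\theta\le b .$$
With $Q_t=Q(u_0/\sqrt t)$ and $Q_0=1$, define the potential $H=H_1+H_2$ by
$$H_1(t,x)=\int_{u_0/\sqrt t}^\infty Q(\theta)e_\theta\,\theta^{-3}d\theta,\qquad H_2(t,x)=Q_t\,t\,(h(z)-w(z)),\qquad H(0,0)=0 .$$

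**Lemma 4.5.** For $\xi\sim N(0,1)$, we have $EH(t+1,x+\xi)\le H(t,x)+\kappa Q_t$.

*Proof.* Write
$$H=Q_t\,t\,h(z)+\int_{u_0/\sqrt t}^\infty(Q(\theta)-Q_t)e_\theta\,\theta^{-3}d\theta .$$
The integrand vanishes at the lower limit, and $Q_t$ is nonincreasing. So, except at the two times where $Q_t$ has a corner,
$$\mathcal LH=Q_t\,\mathcal L(th)+\frac{dQ_t}{dt}\,t\,(h-w)\le\kappa Q_t .$$
Since $H\ge0$, Itô's formula and Fatou's lemma give the claim for $t>0$. For $t=0$, use also $EH(v,W_v)\le v\int h\varphi\to0$ as $v\downarrow0$. ∎

For $|\lambda|\le n^{-1/2}$ put
$$\mu_\lambda=\mu_0+\lambda\nu,\qquad\nu=\int_a^b\Big(\frac{\delta_\theta+\delta_{-\theta}}2-\delta_0\Big)\frac{d\theta}{\theta^2}.$$
As $|d\nu/d\mu_0|\le C\ell/a=o(\sqrt n)$, these are probability laws, and $U_\lambda=(1+o(1))U_0$ uniformly. Moreover $F_1(\lambda)=F_1(0)+\lambda\ell$. Let $I(\lambda)$ be the Fisher information of the whole experiment. The van Trees inequality with the squared cosine prior (Gill and Levit, 1995) bounds the Bayes risk for $F_1$ below by
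$$\frac{\ell^2}{\sup_\lambda I(\lambda)+\pi^2n}.\tag{4.7}$$

The score of one cell is $V/U_\lambda$, where $V=\int_a^b(e_\theta-1)\theta^{-2}d\theta$. Write $V=V_1+V_2$, where $V_1$ is the integral of $e_\theta\theta^{-2}$ over $[a,b]\cap[u_0/\sqrt t,\infty)$. We have
$$|e_\theta-1|\le C\theta^2t\cosh(u_0z)\qquad(0\le\theta\le u_0/\sqrt t),\tag{4.8}$$
and therefore
$$|V_2|\le C\sqrt t\cosh(u_0z).\tag{4.9}$$
Since $U_0\ge\eta$ and $Q_t\ge\eta$, Lemma 4.4 gives $V_2^2/U_0\le CH_2$.

Under $\mu_0$ the density of $|\theta|$ on $[a,b]$ is $(1-\eta^2)/(2\ell\theta Q(\theta))$. The Cauchy–Schwarz inequality thus gives $V_1^2/U_0\le2\ell H_1/(1-\eta^2)$. Combining the two bounds,
$$\Big(\frac V{U_\lambda}\Big)^2\le(1+o(1))\frac{2\ell}{1-\eta^2}\,\frac H{U_\lambda}.\tag{4.10}$$

When a cell in state $(t,x)$ is selected, the next observation has density $\varphi(y)U_\lambda(t+1,x+y)/U_\lambda(t,x)$. By Lemma 4.5, the expected increase of $H/U_\lambda$ is at most $\kappa Q_t/U_\lambda(t,x)$. Uniformly in the state,
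$$U_0(t,x)\ge e^{-1/(2\ell^2)}\,Q\Big(\frac1{\ell\sqrt t}\Big)\ge(1-o(1))Q_t ,$$
because $Q\ge\eta$ and $Q^2$ changes by at most $\log(u_0\ell)/\ell$ between the two arguments. After $n$ steps, the expected sum of $H/U_\lambda$ over the cells is therefore at most $(1+o(1))\kappa n$.

The scores of the cells are martingales starting at zero, and only one of them moves at each step. Hence they are orthogonal, and (4.10) yields
$$I(\lambda)\le(1+o(1))\frac{2\kappa\ell n}{1-\eta^2}$$
for every sequential design. Insert this into (4.7), and let $\eta\to0$ and $\kappa\to1/(4\varphi(1))$. The resulting bound is $2\varphi(1)\ell/n\sim\varphi(1)\Lambda/n$. ∎

### 4.5. Proof of the lower bound in Theorem 2.2

Keep $\nu$ and the atom $\eta$, but let $|\theta|$ have density $(1-\eta)/(\ell\theta)$ on $[a,b]$ under $\mu_0$. Then (4.7), (4.9) and $U_\lambda\sim U_0\ge\eta$ still hold. Given the seed, the number of observations in each cell is fixed. A cell with $t$ observations contributes $\int(V^2/U_\lambda)\varphi(z)\,dz$ to $I(\lambda)$.

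Put $z_0^2=2(1-\eta)\log\ell$. For $|z|\le z_0$ use $V_1\le\sqrt t\,e^{z^2/2}$. For $|z|>z_0$ use the Cauchy–Schwarz bound $V_1^2/U_0\le\ell t\,w(z)/(1-\eta)$ together with (4.6). This gives
$$\int\frac{V_1^2}{U_0}\varphi\,dz\le Ctz_0\ell^{1-\eta}+\frac{(1+o(1))\ell t}{2(1-\eta)z_0^2}=\frac{(1+o(1))\,\ell t}{4(1-\eta)^2\log\ell}.$$
By (4.9) the corresponding integral for $V_2$ is $O(t)$. Summing over the cells,
$$I(\lambda)\le\frac{(1+o(1))\,\ell n}{4(1-\eta)^2\log\ell}.$$
As $\eta\to0$, (4.7) gives the bound $4\ell\log\ell/n\sim2\Lambda\log\log n/n$. ∎

### 4.6. Proof of the lower bound in Theorem 2.3

We show that no design is asymptotically more informative than one Poisson observation. Fix a prior $\pi$ on finitely many $\lambda>0$, and take $\kappa,h,u_0$ from Lemma 4.4. Put
$$\mu_\lambda=\delta_0+\frac\lambda{\kappa n}\int_a^b\Big(\frac{\delta_\theta+\delta_{-\theta}}2-\delta_0\Big)\frac{d\theta}{\theta^3}.$$
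Then $F_2(\lambda)^2=\lambda\ell/(\kappa n)$. The mass away from zero is $\lambda m$, where $m\le1/(\kappa na^2)\to0$.

Write $U_\lambda=1+\lambda V$ and $G=t\,h(z)/(\kappa n)$. Split $V=V_1+V_2$ at $\theta=u_0/\sqrt t$ as before. Then $0\le V_1\le G$. The range $a\le\theta\le u_0/\sqrt t$ is empty unless $\sqrt t\le u_0/a$, so (4.8) gives
$$|V_2|\le\frac{C\ell\sqrt t}{na}\cosh(u_0z),\qquad V_2^2\le\frac{C\ell^2}{na^2}\,G=o(1)\,G.\tag{4.11}$$

*A more informative experiment.* Let each observation of cell $i$ reveal the next unit segment of a path $\theta_it+W^i_t$. Along such a path $G$ is continuous, and it tends to $0$ as $t\downarrow0$ by the law of the iterated logarithm. Fix a small $\varepsilon>0$. When $G$ first reaches $\varepsilon$, *flag* the cell and reveal $\theta_i$. Later observations of that cell can be simulated, so we disregard them.

Let $G_i,V_i$ be the values at flagging, or at the end for unflagged cells. For a flagged cell put $v_i=V_i+m>0$. By (4.11), $v_i\le\varepsilon+o(1)$.

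Define a reference law $P_*$ as follows. The paths are Wiener processes until flagged. An independent unit Poisson process $\Pi$ is read along a clock, which advances by $v_i$ when cell $i$ is flagged. The revealed $\theta_i$ is nonzero exactly when $\Pi$ has a point in that stretch. In that case it is drawn from its conditional law given the path and $\theta_i\ne0$, which does not depend on $\lambda$.

Let $A$ be the final reading of the clock, and $K$ the number of nonzero values revealed. The likelihood ratio of the data with respect to $P_*$ is
$$L_\lambda=\prod_{\text{unflagged}}(1+\lambda V_i)\prod_{\substack{\text{flagged}\\\theta_i=0}}(1-\lambda m)e^{v_i}\prod_{\substack{\text{flagged}\\\theta_i\ne0}}\frac{\lambda v_i}{1-e^{-v_i}}.\tag{4.12}$$

*The limit of the likelihood.* Under $P_*$, Lemma 4.4 decomposes $G_i$ into a bounded martingale $M_i$ and an increasing part. The latter is at most $1/n$ times the time spent in the cell before flagging. Hence
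$$\sum G_i\le1+\sum M_i,\qquad E_*\sum G_i\le1 .$$
In particular, the expected number of flags is at most $1/\varepsilon$.

Since $h$ is bounded below, $|M_i|\le CG_i$. By (4.11), $V_i^2\le3\varepsilon G_i$ for large $n$. The $V_i$ are also martingales under $P_*$, and martingales of different cells are orthogonal. Therefore
$$E_*\Big(\sum M_i\Big)^2\le C\varepsilon,\qquad E_*\Big(\sum V_i\Big)^2=E_*\sum V_i^2\le3\varepsilon .$$

Let $n\to\infty$ and then $\varepsilon\to0$. All bounds are uniform in the design. Since $A\le(1+o(1))\sum G_i$, we have $P_*(A>1+\eta)\to0$. Also $P_*(K\ne\Pi(A))\le E_*\sum v_i^2\to0$. The sum of $V_i$ over the unflagged cells is $-A+o_P(1)$. Expanding the logarithm of (4.12) now gives
$$L_\lambda=(1+o_P(1))\,\mathcal E_\lambda\big(A\wedge(1+\eta)\big),\qquad\mathcal E_\lambda(t)=\lambda^{\Pi(t)}e^{-(\lambda-1)t}.\tag{4.13}$$

*The Bayes risk.* The Bayes risk for $\sqrt\lambda$ equals $E_*\Psi(L)$, where
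$$\Psi(L)=\min_x\sum_\lambda\pi(\lambda)L_\lambda\,(x-\sqrt\lambda)^2 .$$
This function is concave, homogeneous and nondecreasing in each coordinate.

Given all randomness other than $\Pi$, each advance of the clock is determined by the part of $\Pi$ already read. So $A$ is a stopping time for $\Pi$. The martingales $\mathcal E_\lambda$ are bounded in $L_2$ on $[0,1+\eta]$. By (4.13), optional stopping and Jensen's inequality,
$$E_*\Psi(L)\ge E_*\Psi\big(\mathcal E(A\wedge(1+\eta))\big)-o(1)\ge E_*\Psi\big(\mathcal E(1+\eta)\big)-o(1).$$

The last expectation is the Bayes risk for $\sqrt\lambda$ from one $\mathrm{Poisson}((1+\eta)\lambda)$ observation. By the minimax theorem (Le Cam, 1986), its supremum over finitely supported priors is the minimax risk $\mathcal P/(1+\eta)$. Multiply by $\ell/(\kappa n)$, and let $\eta\to0$ and $\kappa\to1/(4\varphi(1))$. The resulting bound is $2\varphi(1)\mathcal P\Lambda/n$. ∎
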